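# Near-Optimal Tracking Formations without Communication in Large Multi-Robot Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much communication is needed to keep a good sensing formation around a moving target. A team of $N$ robots with range sensors moves on the boundary of a convex polygon with speed at most $V$. The target moves arbitrarily with speed at most $v$, keeping a fixed margin from the boundary. The robots are labeled points with a common clock, and they may share a location. We prove that if $N$ and $V/v$ exceed constants determined by the environment, no messages are needed. After a start-up period, the relative deviation of the Fisher information matrix from the optimum is always at most $(Cv/V)^{\gamma N}$, plus terms proportional to the range error and the sampling interval.

The uniform formation used in earlier work cannot be held in this way. For $N\ge3$ and sufficiently small $\varepsilon$, every deterministic strategy that holds it to accuracy $\varepsilon$ sends $\Omega(v/\varepsilon)$ messages per unit time in the worst case. We also show that robot speed of order $v$ is necessary for a nearly optimal formation.

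*Note to Practitioners.* Equal spacing is only one of many optimal arrangements of range sensors, and it is expensive to maintain. We show that a large team can stay nearly optimal while each robot reacts only to its own sensor. A user who wants a fused estimate must still collect the measurements, but nothing has to be sent back to the robots. The results are theoretical, and the constants are not optimized.

## I. Introduction

In active target tracking, robots move so that their joint measurements are as informative as possible. We consider the scenario of Martínez and Bullo [2], in which robots on the boundary of a convex polygon measure their distances to a target inside. Their controller reaches a uniform configuration around the target, with neighbors communicating at every step.

Zhou and Tokekar [1] asked how much of this communication is necessary. They gave a self-triggered strategy that converges for a known, stationary target and uses fewer than 30% of the messages in simulation. They treated moving targets experimentally, and conjectured that the choice of communication partners is crucial in that case.

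There is a natural reason to expect that a moving target forces communication. A robot's bearing changes when the target moves across its line of sight, and this is the motion that its range sensor misses. We turn this observation into a lower bound for the uniform configuration that holds for every choice of partners (Theorem 3).

Our main result is that the Fisher information can nevertheless be kept nearly optimal with no messages (Theorem 1). It applies to sufficiently large teams of labeled, synchronized point robots that are faster than the target by a sufficiently large constant factor. The target must keep a margin from the boundary. Apart from sensing and sampling errors, the loss decreases exponentially with the team size. The strategy rests on two ideas.

1. Robots that share a rough reference point can respond to their own ranges so that their errors cancel to order proportional to $N$. None of them needs an accurate target position.
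2. A group can obtain a shared reference by taking measurements at the same places and times. Its effect on the formation during this maneuver can be made to follow a plan fixed in advance, which the other groups cancel without observing it.

Section II reviews related work, and Section III states the problem and the main theorem. Section IV gives the algorithm and its analysis. Section V presents a variant with triggered messages and two necessary conditions. Section VI concludes.

## II. Related Work

Martínez and Bullo [2] and Bishop et al. [3] characterized optimal placements of range sensors for a given target position. Zhao et al. [4] identified these placements with tight frames. Equation (1) below is this known characterization. Nowzari and Cortés [5] developed the self-triggered deployment method on which [1] builds. Vasques et al. [6] treated unpredictable targets using exchanges between neighbors.

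Shames et al. [7] showed that one robot can localize and circle a slowly drifting target from ranges, with an error bound proportional to the drift speed. Boccia et al. [8] obtained bounded formation error around a moving target for a network with bearing sensors. Sui and Deghat [9] gave a communication-free controller, also using bearings. Singh et al. [10] use ranges to a stationary target and communication between neighbors.

If each robot localizes the target by itself and moves to an assigned bearing, the natural error bound is of order $v/V$ for every $N$. To our knowledge, no earlier communication-free strategy with range sensors has a worst-case error that tends to zero with $N$ at a fixed speed ratio.

We borrow several mathematical ideas. Describing many nonlinear laws as level sets of one function, so that their average becomes linear, is in the spirit of Brenier [11]. The Appendix uses a Chebyshev expansion into ridge functions, as in tomography [12]. We also use the exponential accuracy of the trapezoidal rule [13]. The proof of Theorem 3 compares executions in a cycle, in the manner of Fischer, Lynch and Merritt [14].

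## III. Problem Formulation

We identify the plane with $\mathbb C$. Let $\mathcal Q$ be a convex polygon, and let $K$ be a compact convex subset of its interior, itself with nonempty interior. Put $d=\operatorname{dist}(K,\partial\mathcal Q)$ and $D=\operatorname{diam}\mathcal Q$. **All constants, including unspecified Lipschitz constants, depend only on $\mathcal Q$ and $K$.** The value of $C$ may change between occurrences.

The target follows any $v$-Lipschitz path $o(t)\in K$. Robot $j$ has position $p_j(t)\in\partial\mathcal Q$ and speed at most $V$. At every multiple of $\Delta$, it receives a reading within $\eta$ of $|p_j-o|$. The errors are otherwise arbitrary.

Each robot knows the problem parameters, its label, its own position and the time. Robots are points that may coincide and pass one another. They do not sense each other. A *strategy* is a deterministic rule by which each robot chooses its motion and messages from its readings and received messages so far. Messages arrive instantly. A strategy is *silent* if it sends none.

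Let $\theta_j=\arg(p_j-o)$ and $u_j=(\cos\theta_j,\sin\theta_j)^T$. As in [1], [2], we evaluate a formation by the determinant of the Fisher information matrix $J=\sum_j u_ju_j^T$. Define
$$b(p,o)=\frac{p-o}{\bar p-\bar o},\qquad B=\frac1N\sum_{j=1}^N b(p_j,o).$$
Since $b(p_j,o)=e^{2i\theta_j}$, the eigenvalues of $J$ are $N(1\pm|B|)/2$. Therefore
$$\det J=\frac{N^2}{4}\bigl(1-|B|^2\bigr).\tag{1}$$
We call $|B|$ the *imbalance*. It is the relative deviation of $J$ from the optimal matrix $(N/2)I$.

**Theorem 1 (Silent Tracking).** *There are constants $N_0,C,\gamma>0$ with the following property. If $N\ge N_0$ and $V\ge Cv$, there is a silent strategy such that, for all initial positions, target paths and reading errors,*
$$|B(t)|\le\left(\frac{Cv}{V}\right)^{\gamma N}+C(\eta+V\Delta)\qquad\text{for all }t\ge C/V.$$

In particular, take $V=2Cv$. Then $O(\log(1/\varepsilon))$ robots keep $\det J$ within a factor $1-\varepsilon^2$ of its maximum, provided $\eta+V\Delta\le\varepsilon/(2C)$.

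## IV. Silent Tracking Algorithm

We first give a control law for robots that share a reference point near the target. We then show how to refresh that point silently.

### A. Control Law

Fix three distinct edges. For $\nu=1,2,3$, let $m_\nu$ be the midpoint, $a_\nu$ the half-length and $e_\nu$ the counterclockwise unit tangent. We describe a position on edge $\nu$ by a *phase* $\sigma$:
$$q_\nu(\sigma)=m_\nu+a_\nu e_\nu\cos\sigma.$$
Each of these edges carries $n$ *steering robots*, with home phases $\alpha_j=2\pi j/n$.

Given a reference $c\in K$, put
$$\xi_\nu(\sigma)=|q_\nu(\sigma)-o|^2-|q_\nu(\sigma)-c|^2.$$
A robot at phase $\sigma$ can evaluate this from its own range. Steering robot $(\nu,j)$ seeks the solution of
$$\sigma+\varphi_\nu(\sigma,\xi_\nu(\sigma))=\alpha_j.\tag{2}$$
We will choose $\varphi_\nu$ so that these motions change $\frac1n\sum b$ by a prescribed function of the unknown target position.

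Write $z=o-c$ and $w=\bar z$. We extend all formulas holomorphically, treating $z$, $w$ and $\sigma$ as independent complex variables. Let $\|f\|_r$ be the supremum norm on $\{|z|,|w|<r\}$. Put $\rho=d/2$, and let $\mathcal H$ be the space of bounded holomorphic functions with norm $\|f\|=\|f\|_\rho$. For $p\in\partial\mathcal Q$, the function
$$b(p,o)=\frac{p-c-z}{\bar p-\bar c-w}$$
has norm at most $3$ in $\mathcal H$ and is Lipschitz in $(p,c)$. We write $f(0)$ for the value at $z=w=0$.

The first lemma solves the design problem for a continuum of robots. It is proved in the Appendix.

**Lemma 1.** *There is a constant $r>0$ such that, for each $c\in K$, there is a real-linear map $f\mapsto(\varphi_1,\varphi_2,\varphi_3)$ on $\mathcal H$ with the following properties.*

*(a) Each $\varphi_\nu(\sigma,\xi)$ is holomorphic on $\{|\operatorname{Im}\sigma|<1,\ |\xi|<r\}$, $2\pi$-periodic in $\sigma$, and real at real arguments.*

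*(b) On this domain, $|\varphi_\nu|\le C\|f\|$ and $|\varphi_\nu(\sigma,0)|\le C|f(0)|$. The map is Lipschitz in $c$ in operator norm.*

*(c) Near $z=w=0$,*
$$-\sum_{\nu=1}^3\frac1{2\pi}\int_0^{2\pi}\varphi_\nu(\sigma,\xi_\nu(\sigma))\,\partial_\sigma b(q_\nu(\sigma),o)\,d\sigma=f.\tag{3}$$

Next we pass to finitely many robots.

**Lemma 2.** *There are positive constants $\kappa,h,\gamma_0,n_0$ with the following property. Let $n\ge n_0$ and $c\in K$. Call $f\in\mathcal H$ an admissible request if $\|f\|\le40$ and $|f(0)|\le\kappa$. For every such request, there are functions $\varphi_\nu$ for which the following hold whenever $|o-c|\le h$.*

*(a) The left side of (2) has $\sigma$-derivative in $[1/2,3/2]$. A range error $\eta\le h$ changes the left side by at most $C\eta$.*

*(b) The unique real solution $\sigma_{\nu j}$ of (2) is Lipschitz in $(c,f,o)$. It equals $\alpha_j$ when $f=0$.*

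*(c) The request is met to order proportional to $n$:*
$$\left|\frac1n\sum_{\nu,j}\bigl[b(q_\nu(\sigma_{\nu j}),o)-b(q_\nu(\alpha_j),o)\bigr]-f(z,\bar z)\right|\le\left(\frac{|o-c|}{h}\right)^{\gamma_0n}.$$

*Proof.* We begin with the larger class $\|f\|\le41$, $|f(0)|\le2\kappa$, and use the functions from Lemma 1.

*Step 1: Solving (2).* Choose $s\in(0,1/4]$ so that $|q_\nu(\sigma)-q_\nu(\operatorname{Re}\sigma)|\le d/4$ for $|\operatorname{Im}\sigma|\le2s$. On this strip, the denominator of $b(q_\nu(\sigma),o)$ has modulus at least $d/4$ when $|z|,|w|<\rho$.

Put $\psi_\nu(\sigma)=\varphi_\nu(\sigma,\xi_\nu(\sigma))$. For small $h$, $|z|,|w|<2h$ and $|\operatorname{Im}\sigma|<1$, we have $|\xi_\nu|\le Ch$. Lemma 1(b) and Cauchy's estimate then give $|\psi_\nu|\le C(\kappa+h)$. Fix $\kappa\le1$ and $h\le\rho/2$ so that this is at most $s/2$. We also take $h$ small enough that $|\xi_\nu|<r/2$, even with a range error of size $h$.

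Cauchy's estimate gives $|\psi_\nu'|\le1/4$ for $|\operatorname{Im}\sigma|\le1/2$, and bounds $\partial_\xi\varphi_\nu$ for $|\xi|<r/2$. This proves (a).

For $|\operatorname{Im}\alpha|\le s$, the map $\sigma\mapsto\alpha-\psi_\nu(\sigma)$ is a contraction of the disk $|\sigma-\alpha|\le s$. Its fixed point $\sigma_\nu(\alpha)$ is holomorphic in $(\alpha,z,w)$ and uniformly Lipschitz in $(c,f,z,w)$. It satisfies $\sigma_\nu(\alpha+2\pi)=\sigma_\nu(\alpha)+2\pi$.

*Step 2: Averaging.* The function
$$\Phi(\alpha)=\sum_\nu\bigl[b(q_\nu(\sigma_\nu(\alpha)),o)-b(q_\nu(\alpha),o)\bigr]$$
is periodic, holomorphic and bounded by $C$ on $|\operatorname{Im}\alpha|\le s$. Its mean over $[0,2\pi]$ is $f$. Indeed, for small $z$ and $w=\bar z$, substitute $\alpha=\sigma+\psi_\nu(\sigma)$ in the first term and integrate by parts. The result is the left side of (3). The identity theorem extends the equality to $|z|,|w|<2h$.

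The Fourier coefficient of $\Phi$ of order $k$ has modulus at most $e^{-s|k|}\sup|\Phi|$. Averaging over the $\alpha_j$ retains only the orders divisible by $n$. Hence
$$E(f):=\frac1n\sum_j\Phi(\alpha_j)-f\quad\text{satisfies}\quad\|E(f)\|_{2h}\le Ce^{-sn}.$$
The same estimate applies to the difference of two functions $\Phi$. Thus $E$ is Lipschitz in $(c,f)$ with constant $Ce^{-sn}$.

*Step 3: Removing the low-order error.* Let $\Pi_k$ take the Taylor polynomial of total degree at most $k$ in $(z,w)$. Each homogeneous part of a function has norm at most that of the function. Therefore
$$\|\Pi_kF\|\le(k+1)\left(\frac{\rho}{2h}\right)^k\|F\|_{2h}\le\left(\frac\rho h\right)^k\|F\|_{2h}.$$
Define $\gamma_0$ by $(\rho/h)^{\gamma_0}=e^{s/2}$, and take $k=\lfloor\gamma_0n\rfloor$.

Let $f$ be admissible. For large $n$, the map $g\mapsto-\Pi_kE(f+g)$ sends the ball $\|g\|\le\kappa$ into itself and has Lipschitz constant at most $1/2$. Its fixed point $g$ is Lipschitz in $(c,f)$, and is zero when $f=0$.

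We use the functions that Lemma 1 assigns to $f+g$. Step 1 gives (a) and (b). The error in (c) is
$$g+E(f+g)=(I-\Pi_k)E(f+g).$$
This vanishes to order at least $k+1$ at the origin. For large $n$, it is bounded by $Ce^{-sn/2}\le1$ on $|z|,|w|<2h$. The Schwarz lemma on the complex line through $(z,\bar z)$ bounds it by $(|z|/2h)^{k+1}$, which proves (c). ∎

A robot does not need to know $o$ to follow the solution of (2). At each sampling instant, it evaluates the left side minus the right side using its reading. Calling this residual $R$, it applies
$$\dot\sigma=-\Omega\operatorname{sgn}R\tag{4}$$
until the next sample.

**Lemma 3.** *Suppose that the hypotheses of Lemma 2 hold throughout a time interval, with $\eta\le h$. Suppose also that the solution $\sigma^*(t)$ of (2) is $\Omega$-Lipschitz and that $\sigma=\sigma^*$ at the initial sample. Then $|\sigma-\sigma^*|\le C\eta+2\Omega\Delta$ throughout the interval.*

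*Proof.* The error changes by at most $2\Omega\Delta$ between samples. This settles the steps that begin with $|\sigma-\sigma^*|\le C\eta$. If $\sigma-\sigma^*>C\eta$ at a sample, then $R>0$ by Lemma 2(a). During that step, $\sigma-\sigma^*$ is nonincreasing and stays above $-2\Omega\Delta$. The negative case is symmetric. ∎

### B. Refresh Policy

Fix an integer $M\ge8$ with $12/M+7/(M-2)\le\kappa/2$, and put $n=\lfloor N/(6M)\rfloor$. We take $N_0$ large enough that $n\ge\max(n_0,6M,8/\kappa)$.

Divide the team into $M$ groups, each with $3n$ steering robots and $3n$ *partners*. Fewer than $6M$ spare robots remain, and they park at a vertex. Each group has its own reference point.

**Nominal positions.** List the home points $q_\nu(\alpha_j)$, with repetitions, as $\zeta_1,\dots,\zeta_{3n}$. For $\lambda\in[0,1]$, let $\lambda_j$ be the number
$$(M+1)\lambda-\frac{Mj}{3n}$$
clipped to $[0,1]$. The nominal position of steering robot $j$ is $\zeta_j$. That of its partner is the point where the ray from $c$ in direction
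$$e^{i(1-\lambda_j)\pi/2}(\zeta_j-c)$$
meets $\partial\mathcal Q$. This point is Lipschitz in $(c,\lambda)$, because $c$ is at distance at least $d$ from every edge line.

At $\lambda=0$, each pair subtends a right angle at $c$. At $\lambda=1$, both members are at $\zeta_j$, whatever $c$ is. At most $3n/M+1$ of the $\lambda_j$ lie strictly between $0$ and $1$.

**Schedule.** Time is divided into slots of six stages. Each stage has length $\tau$, a multiple of $\Delta$ chosen below. Slots are assigned cyclically to the groups. Outside its own slots, a group uses $\lambda=0$. Fix three vertices $A_1,A_2,A_3$. In its own slot, a group proceeds as follows.

- *Stage 1.* The parameter $\lambda$ rises linearly to $1$.
- *Stages 2–4.* All members travel to $A_1$, then $A_2$, then $A_3$. Each member records its readings $r_1,r_2,r_3$ at the ends of these stages.
- *Stage 5.* Each member computes a new reference and returns to its point $\zeta_j$.
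- *Stage 6.* The parameter $\lambda$ falls linearly to $0$.

Each trip is made at constant speed in a prescribed direction around the boundary. The new reference is the projection onto $K$ of the solution $x$ of
$$|x-A_k|^2-|x-A_1|^2=r_k^2-r_1^2,\qquad k=2,3.\tag{5}$$
These are independent linear equations, since the vertices are not collinear. All members measure the same three distances. With exact readings, they therefore obtain the same reference, however the target moved during the tour.

**Requests.** The *nominal field* of group $\ell$ is
$$F_\ell(t,o)=\frac1n\sum_{\text{nominal positions }p}b(p,o).$$
Its *public field* $P_\ell$ equals $F_\ell$ during stages 2–5 of its own slots. At all other times,
$$P_\ell(t,o)=\frac2n\sum_{j=1}^{3n}\lambda_j\,b(\zeta_j,o).$$
The two definitions agree at $\lambda=1$. Let $S$ be $1/n$ times the sum of $b$ over the spare robots, and put
$$P=S+\sum_\ell P_\ell.$$
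As a function of $(t,o)$, $P$ does not depend on any reference or reading. Every robot knows it in advance.

To share the task of canceling $P$, define
$$\chi_\ell(t)=\frac1{M-2}\min\left\{1,\frac{\operatorname{dist}(t,\text{slots of group }\ell)}{6\tau}\right\},$$
with the cyclic assignment extended to all integer slots. The minimum is $0$ for the current group. Its values for the previous and next groups sum to $1$, and it is $1$ for the other $M-3$ groups. Hence $\sum_\ell\chi_\ell=1$.

Group $\ell$ uses the request
$$f_\ell=P_\ell-F_\ell-\chi_\ell P.\tag{6}$$
This is zero during stages 2–5 of its own slots, when its steering robots are on tour.

**Start-up.** In slot $0$, the spare robots park, and all groups perform stages 2–6 simultaneously with zero requests. In slot $1$, the requests (6) are multiplied by a factor that rises linearly from $0$ to $1$.

**Algorithm 1: Silent Tracking** (a robot in group $\ell$, after slot $0$)

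1. At each sample, read the clock and the range.
2. If the group is in stages 2–5 of its slot, follow the tour. After the third vertex, update $c$ by (5). A steering robot resets its phase to its home phase on return.
3. Otherwise, a partner follows its nominal position.
4. Otherwise, a steering robot computes (6) with its own $c$, obtains $\varphi_\nu$ from Lemma 2, and applies (4).

### C. Performance Analysis

*Proof of Theorem 1.* Since $|B|\le1$, we may assume that $\eta+V\Delta$ is below a small constant.

*The requests are admissible.* After slot $0$, at most one $P_\ell$ is nonzero at any time. Thus, for any reference $c\in K$, we have $|P(t,c)|\le7$ and $\|P\|\le21$. It follows that
$$\|f_\ell\|\le18+18+\frac{21}{M-2}\le40.$$
Outside stages 2–5, pair $j$ contributes
$$\frac1n\,b(\zeta_j,c)\left[2\lambda_j-1-e^{i\pi(1-\lambda_j)}\right]$$
to $P_\ell-F_\ell$ at $o=c$. This vanishes for $\lambda_j\in\{0,1\}$, and otherwise has modulus at most $4/n$. Hence
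$$|f_\ell(0)|\le\frac{12}M+\frac4n+\frac7{M-2}\le\kappa.$$
As an element of $\mathcal H$, $f_\ell$ is Lipschitz in $c$ and $(C/\tau)$-Lipschitz in time.

*The references are accurate.* Let $c_\ell$ be the reference that exact readings would give to group $\ell$. Equation (5) followed by projection is Lipschitz in the readings. Therefore each member's reference is within $C\eta$ of $c_\ell$.

The readings behind a reference in use are at most $6(M+1)\tau$ old. The three current exact distances would give $o(t)$ in (5). Consequently,
$$|c_\ell-o(t)|\le Cv\tau.\tag{7}$$
For small $v\tau$ and $\eta$, every reference in use is within $h$ of the target.

*The speed limit is respected.* By Lemma 2(b), we may take $\Omega=C/\tau$ in (4), provided $v\tau\le1$. All robots then have speed at most $C_1/\tau$ for a constant $C_1$. Choose
$$\tau=\Delta\left\lceil\frac{C_1}{V\Delta}\right\rceil\le\frac{2C_1}V.$$
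The speeds are at most $V$, and the assumption $V\ge Cv$ makes $v\tau$ as small as required.

*The fields cancel.* Define the *ideal* positions by using the reference $c_\ell$ throughout group $\ell$ and solving (2) exactly. During a tour, the ideal positions are the nominal ones.

Each steering robot begins stage 6 at its home phase, with zero request. Lemmas 2(b) and 3, together with the Lipschitz dependence on the reference, show that every robot is within
$$C(\eta+\Delta/\tau)\le C(\eta+V\Delta)$$
of its ideal position. A deviation remaining at the end of stage 1 decreases linearly, in arclength, to zero during stage 2.

Let $t\ge12\tau$. By Lemma 2(c) and (7), the ideal positions of group $\ell$ contribute $F_\ell+f_\ell+\mathcal E_\ell$ to $\frac1n\sum b$, where
$$|\mathcal E_\ell|\le(Cv/V)^{\gamma_0n}.$$
For a group on tour, this holds with $\mathcal E_\ell=0$. By (6),
$$S+\sum_\ell(F_\ell+f_\ell)=S+\sum_\ell P_\ell-P=0.$$
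The ideal imbalance is therefore at most $(nM/N)(Cv/V)^{\gamma_0n}$. Finally, $nM\le N$, $n\ge N/(12M)$, and $b$ is Lipschitz in $p$. The theorem follows with $\gamma=\gamma_0/(12M)$. ∎

## V. Extensions and Limits

### A. Tracking with Triggered Messages

If a few messages are allowed, the tours can be omitted. The accuracy can then be improved at fixed $N$ and $V$.

**Theorem 2 (Triggered Tracking).** *There are constants $N_0,C,\gamma>0$ with the following property. Suppose that $N\ge N_0$, $V\ge Cv$ and $8\max(\eta,v\Delta)\le\delta\le1/C$. Then there is a strategy with*
$$|B(t)|\le(C\delta)^{\gamma N}+C(\eta+v\Delta)\qquad\text{for all }t\ge C/v.$$
*Only three robots transmit. After broadcasting one initial reading each, they make at most $8L/\delta$ broadcasts while the target travels a distance $L$. Each broadcast contains one bit and identifies its sender.*

*Proof.* Use one group with $n=\lfloor(N-3)/6\rfloor$ and $\lambda=0$. Park the remaining robots, between three and eight of them, at $A_1,A_2,A_3$, with one sender at each vertex.

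Each sender keeps a public level, initially equal to its reading. When its reading differs from the level by at least $\delta$, it moves the level by $\delta$ toward the reading and broadcasts the direction. Successive readings differ by at most $2\eta+v\Delta\le3\delta/8$, so the discrepancy after an update is at most $3\delta/8$. The next update requires the true range to change by at least $5\delta/8-2\eta\ge3\delta/8$. This gives the message count.

Applying (5) and projection to the levels gives a common estimate $\hat o\in K$ with $|\hat o-o|\le C_2\delta$. Let $c(t)$ start at $\hat o$ and move toward its current value at speed $2v$, stopping on arrival. If $|c-o|\ge2C_2\delta$, this motion makes an angle of at most $\pi/6$ with the direction to $o$, so $|c-o|$ decreases. Thus $|c-o|\le2C_2\delta$ always.

Use the request $f=-F-S$. It has $|f(0)|\le8/n$ and $\|f\|\le18+24/n$, so it is admissible for large $N$. The request and the nominal positions are $Cv$-Lipschitz in time. The robots reach their nominal positions and then raise the request from zero, in total time $C/v$. Lemmas 2 and 3, with $\Omega=Cv$, complete the proof. ∎

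With sufficiently accurate sensing and sampling, imbalance $\varepsilon$ thus costs $O(v\varepsilon^{-1/(\gamma N)})$ broadcast bits per unit time. If only neighbors on a ring may communicate, relaying multiplies the count by at most $N$.

### B. Necessary Conditions

Call a configuration *$\varepsilon$-uniform* if there is an angle $\phi$ such that every $\theta_j$ is within $\varepsilon$ of $\phi+2\pi j/N$, modulo $2\pi$. The angle $\phi$ may vary freely with time.

**Theorem 3 (Cost of the Uniform Configuration).** *There is a constant $\gamma_1>0$ with the following property. Let $N\ge3$ and $0<\varepsilon\le\gamma_1\min(1,v/V)$. Suppose that a strategy is $\varepsilon$-uniform at all times $t\ge t_0$, for every target path. Then, for every $T>0$, some path forces at least $\lfloor\gamma_1vT/\varepsilon\rfloor$ messages during $[t_0,t_0+T]$. This holds with exact readings, unlimited memory and arbitrary communication partners.*

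*Proof.* Fix an interior point $x$ of $K$ and put $\delta=10D\varepsilon$. For small $\gamma_1$, the disk of radius $\delta$ about $x$ lies in $K$. Suppose that the target is at $x$ at a time $t_1\ge t_0$. We show that some continuation inside this disk forces a message in $(t_1,t_1+2\delta/v]$. The target can then return to $x$ and repeat, forcing a message in every period of length $3\delta/v$.

Choose three robots whose cyclic label gaps are each $\lfloor N/3\rfloor$ or $\lceil N/3\rceil$. Rename them $1,2,3$ in cyclic order, with indices modulo $3$. Their three ideal angular gaps lie in $(0,\pi]$, and one of them lies in $[2\pi/5,2\pi/3]$.

Let $\beta_k(t)=\arg(p_k(t)-x)$, and define three target paths by
$$o_k(t)=x+\frac{v(t-t_1)}2\,e^{i(\beta_{k+1}+\beta_{k-1}-\beta_k)}.$$
With $\omega_k=\beta_{k-1}-\beta_{k+1}$, the points $o_{k\pm1}$ lie in directions $\beta_k\pm\omega_k$ from $x$. They are therefore equally far from $p_k$.

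We construct the three robot paths and the three target paths together, one sampling step at a time. Robot $k$ is given this common distance as its reading, and receives no messages after $t_1$. Since $|\dot\beta_k|\le V/d$, each target path has speed at most $v/2+3\delta V/d\le v$.

Now run the whole team against each path $o_k$, and suppose that none of the three executions contains a message in $(t_1,t_1+2\delta/v]$. By induction over the samples, robot $k$ follows its constructed path in executions $k+1$ and $k-1$. Its final bearings in these executions are $\beta_k-\vartheta_k$ and $\beta_k+\vartheta_k$, where
$$\vartheta_k=\frac{\delta\sin\omega_k}{|p_k-x|}+O(\delta^2).$$

Let $\phi_k$ be the final rotation angle in execution $k$. Then $\phi_{k-1}-\phi_{k+1}$ is within $2\varepsilon$ of $2\vartheta_k$, modulo $2\pi$. These differences sum to zero and the $\vartheta_k$ are small, so
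$$\Bigl|\sum_k\vartheta_k\Bigr|\le3\varepsilon.$$
On the other hand, robots $k+1$ and $k-1$ both follow their constructed paths in execution $k$. Uniformity in that execution puts $\omega_k$ within $O(\varepsilon+\delta)$ of its ideal gap. Hence
$$\sum_k\vartheta_k\ge\frac{\sqrt3\,\delta}{2D}-C\varepsilon^2=5\sqrt3\,\varepsilon-C\varepsilon^2>3\varepsilon$$
for small $\gamma_1$. This is a contradiction. ∎

Thus, when $V\ge v$, no silent team of three or more robots holds the uniform configuration to better than order $v/V$. We finish by showing that the speed assumption in Theorem 1 has the right order.

**Theorem 4 (Necessary Speed).** *There are constants $\varepsilon_0,\gamma_2>0$ such that, if $V\le\gamma_2v$, some target path forces $|B(t)|\ge\varepsilon_0$ at arbitrarily late times. This holds for every team size and any amount of communication.*

*Proof.* We first show that no probability measure $\mu$ on $\partial\mathcal Q$ satisfies $\int b(p,o)\,d\mu(p)=0$ for all $o\in K$. Suppose that one does. Conjugating and differentiating in $\bar o$ gives, on the interior of $K$,
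$$\int\frac{\bar p-\bar o}{p-o}\,d\mu=0,\qquad\int\frac{d\mu}{p-o}=0.$$
Let $y(p)=\operatorname{Im}(\bar e_1(p-m_1))$, which vanishes on edge $1$. Since
$$y(p)=y(o)+\frac{\bar e_1(p-o)-e_1(\bar p-\bar o)}{2i},$$
we obtain
$$\int\frac{y(p)\,d\mu(p)}{p-o}=\frac{\bar e_1}{2i}\ne0.$$
The left side is holomorphic off the arc formed by the other edges. The complement of that arc is connected, so the left side is constant there. But it tends to zero at infinity, a contradiction.

The probability measures on $\partial\mathcal Q$ are weakly compact. Hence there are points $x_1,\dots,x_k\in K$ and $\varepsilon_0>0$ such that
$$\max_j\Bigl|\int b(p,x_j)\,d\mu(p)\Bigr|\ge2\varepsilon_0\qquad\text{for every }\mu.$$
Let the target visit these points cyclically at speed $v$. Apply the inequality to the empirical measure of the robots at the start of a cycle. During the cycle, each robot moves at most $kDV/v$. For small $\gamma_2$, this changes each integral by at most $\varepsilon_0$. ∎

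## VI. Discussion and Conclusion

We showed that a sufficiently large and fast team of synchronized point robots can keep a nearly optimal formation around an arbitrarily maneuvering target without messages. This bears on the conjecture of Zhou and Tokekar. For the uniform configuration, no choice of partners avoids a worst-case message rate of order $v/\varepsilon$. For the Fisher information itself, under the assumptions of Theorem 1, no partners are needed.

Our results concern the coordination of motion, and do not remove the cost of collecting measurements for estimation. The proof gives large constants that grow as $K$ approaches the boundary, and we have not tested the strategy in simulation. We also do not prove that an exponent linear in $N$ is the best possible. Determining the smallest useful team, and obtaining similar guarantees for robots that must keep a positive separation, remain open.

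## Appendix: Calculation of $\varphi_\nu$

*Proof of Lemma 1.* Let $y_\nu(o)=\operatorname{Im}(\bar e_\nu(o-m_\nu))$. Inside $\mathcal Q$, this is the distance to the line of edge $\nu$.

The three affine functions $y_\nu$ are linearly independent. Otherwise, since all are positive inside $\mathcal Q$, one would be a nonzero nonnegative combination of the other two. This fails at the midpoint of its edge.

For a holomorphic function $F$, put $F^*(z,w)=\overline{F(\bar w,\bar z)}$. We call $F$ *real* if $F=F^*$, that is, if it is real on $w=\bar z$.

**Step 1: A differential equation.** We find real functions $U_\nu$ such that
$$i\sum_\nu y_\nu\,\partial_w^2U_\nu=f.\tag{8}$$
Write $-if=f_0+f_1z+f_2w+\tilde f$, where $\tilde f$ has no terms of degree below two. Set
$$Y_0=\frac{f_0w^2}2+\frac{f_1zw^2}2+\frac{f_2w^3}6,\qquad Y=Y_0+Y_0^*,\qquad Z=-\frac12\int_0^w\tilde f(z,w')\,dw'.$$
Since $Y_0^*$ has degree at most one in $w$, we have $\partial_w^2Y-2\partial_wZ=-if$.

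Define the $U_\nu$ by the linear system
$$\sum_\nu y_\nu U_\nu=Y,\qquad\sum_\nu(\partial_wy_\nu)U_\nu=Z,\qquad\sum_\nu(\partial_zy_\nu)U_\nu=Z^*.$$
Its determinant is a nonzero constant, because the $y_\nu$ are independent affine functions. The system is invariant under $*$, so its solution is real. The product rule gives
$$\sum_\nu y_\nu\,\partial_w^2U_\nu=\partial_w^2Y-2\partial_wZ,$$
which proves (8).

By construction, $\|U_\nu\|\le C\|f\|$, and $U_\nu$ has no terms of degree below two. Since $Z$ has no terms of degree below three, the quadratic coefficients of $U_\nu$ are bounded by $C|f(0)|$.

**Step 2: Representation by ranges.** Fix one edge and drop the index $\nu$. We have $\xi(\sigma)=x_1-x_2\cos\sigma$, where
$$x_1=zw-(\bar m-\bar c)z-(m-c)w,\qquad x_2=a(\bar ez+ew).$$
These functions are real. Their Jacobian at the origin is $-2ia\,y(c)$, which has modulus at least $2ad$. They are therefore holomorphic coordinates on a neighborhood whose size is uniform in $c\in K$.

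Expand
$$U=\sum_{k\ge2}\sum_{j=0}^ku_{kj}\,x_1^{k-j}x_2^j.$$
The coefficients are real, with $|u_{kj}|\le C^k\|f\|$ and $|u_{2j}|\le C|f(0)|$.

Define a linear functional $\Lambda_k$ on polynomials in $X$ of degree at most $k$ by
$$\Lambda_k(X^j)=(-1)^ju_{kj}\Big/\binom kj.$$
Let $W_j$ be the Chebyshev polynomial with $W_j(\cos\sigma)\sin\sigma=\sin((j+1)\sigma)$. The recurrence $W_{j+1}=2XW_j-W_{j-1}$ shows that the absolute values of its coefficients sum to at most $3^j$. Put
$$G_k(\sigma)=\frac1\pi\sum_{j=0}^k\Lambda_k(W_j)\sin((j+1)\sigma).$$
Orthogonality of the sines gives, for every polynomial $W$ of degree at most $k$,
$$\int_0^{2\pi}G_k(\sigma)\,W(\cos\sigma)\sin\sigma\,d\sigma=\Lambda_k(W).$$
On $|\operatorname{Im}\sigma|<1$, we have $|G_k|\le C^k\|f\|$ and $|G_2|\le C|f(0)|$. Thus
$$G(\sigma,\xi)=\sum_{k\ge2}G_k(\sigma)\xi^k$$
converges and is bounded by $C\|f\|$ for $|\xi|<2r$, where $r>0$ is a constant. Taking $W(X)=(x_1-x_2X)^k$ and summing over $k$ yields, near the origin,
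$$U=\int_0^{2\pi}G(\sigma,\xi(\sigma))\sin\sigma\,d\sigma.\tag{9}$$

**Step 3: The feedback function.** Set
$$\varphi(\sigma,\xi)=\frac\pi a\bigl(|q(\sigma)-c|^2+\xi\bigr)^2\,\partial_\xi^2G(\sigma,\xi),$$
where $|q(\sigma)-c|^2$ is read as a trigonometric polynomial. Property (a) and the two bounds in (b) follow from Step 2.

Direct differentiation gives
$$\partial_\sigma b(q(\sigma),o)=-\frac{2ia\,y(o)\sin\sigma\,(q-o)^2}{|q-o|^4},\qquad\partial_w\xi=o-q,\qquad\partial_w^2\xi=0.$$
Using $|q-c|^2+\xi=|q-o|^2$ and (9), we obtain
$$-\frac1{2\pi}\int_0^{2\pi}\varphi\,\partial_\sigma b\,d\sigma=iy\int_0^{2\pi}(q-o)^2\,\partial_\xi^2G\,\sin\sigma\,d\sigma=iy\,\partial_w^2U.$$
Summing over the three edges and applying (8) proves (c).

It remains to check the dependence on $c$. For fixed $f$, the functions $Y$ and $Z$ do not depend on $c$. Every later step, including the inversion of $(x_1,x_2)$, is holomorphic in $c$ and $\bar c$ regarded as independent variables. By compactness, the bounds by $C\|f\|$ persist on a fixed complex neighborhood of $\{(c,\bar c):c\in K\}$, after decreasing $r$ if necessary. Cauchy's estimate and the convexity of $K$ give the Lipschitz claim in (b). ∎
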